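\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathsf{CC}}
\newcommand{\EX}{\mathbf{E}}

\title{A Short Proof of Optimal Graph Reconstruction\\ from Connected Component Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Black, Mazumdar, Saha and Xu proved that a hidden graph with $n$ vertices and $m$ edges can be learned in polynomial time from an expected $O(\frac{m\log n}{\log m})$ queries, each reporting the number of connected components of an induced subgraph, and that this is optimal. We give a short, self-contained proof. Our algorithm partitions the vertices into independent sets and then runs the same subroutine on every pair of sets. It estimates no degrees and uses no reconstruction theorem as a black box. It never errs, and it does not need to know $m$.
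\end{abstract}

\section{Introduction}

In graph reconstruction, an algorithm knows the vertices of a graph $G=(V,E)$ and has to determine the edges by questioning an oracle. The number of questions needed for $n$ vertices and $m$ edges depends on what the oracle reveals about a queried set $S\subseteq V$. Two models have a long history.

\begin{itemize}\itemsep0em
\item \emph{Independent set queries} reveal whether $G[S]$ has an edge. Here $O(m\log n)$ queries suffice \cite{AC08}.
\item \emph{Additive queries} reveal how many edges $G[S]$ has. The larger answers save a factor of $\log m$ \cite{CK10}, even for polynomial time algorithms \cite{Maz10}.
\end{itemize}

\paragraph{Connected Component Count Queries.}
Black, Mazumdar, Saha and Xu \cite{BMSX25} introduced \emph{$\CC$-queries}, which reveal the number $\CC(S)$ of connected components of $G[S]$. Such a query determines the number of edges when $G[S]$ is a forest, but it does not notice the deletion of an edge that lies on a cycle. They showed that the factor of $\log m$ can be saved nonetheless.

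\subsection{Results}

Our contribution is a simpler proof of their main theorem. Throughout, $n,m\ge 2$.

\begin{restatable}[Adaptive Algorithm \cite{BMSX25}]{theorem}{Upper}\label{thm:upper}
Let $G=(V,E)$ be a hidden graph with $n$ vertices and at most $m$ edges. An adaptive randomized algorithm, given $V$ and $m$, can find $E$ with an expected $O(\frac{m\log n}{\log m})$ $\CC$-queries. The algorithm runs in polynomial time and its output is always correct.
\end{restatable}

The only earlier proof we know of is the original one. It estimates degrees by repeated sampling and sorts the vertices into $O(\log\log m)$ degree classes. Edges within a class or between neighboring classes are collected from random induced forests, and edges between distant classes are collected one vertex at a time. Each of these two procedures is analyzed in two regimes, and both call Mazzawi's optimal algorithm for additive queries \cite{Maz10}.

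Our proof has no degree estimates or degree classes, and it needs neither Mazzawi's theorem nor any concentration inequality. It consists of four short lemmas, all proved here. The first is the classical coin-weighing bound, the next two learn the edges between two independent sets, and the last partitions the graph into independent sets. One extra query removes the need to know $m$ (Remark~\ref{rem:unknown}).

For completeness we also prove the matching lower bound. Its original proof is already short, and we claim no new idea for it.

\begin{restatable}[Adaptive Lower Bound \cite{BMSX25}]{theorem}{Lower}\label{thm:lower}
Let $m\le\binom n2-1$. An algorithm that reconstructs each graph with $n$ vertices and exactly $m$ edges with probability at least $1/2$ makes an expected $\Omega(\frac{m\log n}{\log m})$ $\CC$-queries on one of these graphs.
\end{restatable}

\paragraph{Paper Overview.}
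Section~\ref{sec:prelim} fixes notation and proves the coin-weighing bound. Section~\ref{sec:alg} proves Theorem~\ref{thm:upper}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\subsection{Other Related Works}

Several of our ingredients come from earlier work. From \cite{BMSX25} we take the observation that $\CC$-queries count edges in forests, including the star between one vertex and an independent set. The plan of coloring a graph and learning the edges between pairs of color classes was used for independent set queries by Angluin and Chen \cite{AC08}.

The closest precedent for our subroutine is due to Chakrabarty and Liao \cite{CL24}. In the present language, they learn a disjoint union of cliques with $O(n)$ $\CC$-queries. In such a graph two independent sets span a matching, which they find by coin weighing. Like us, they charge the cost to the edges found plus a small power of the set sizes; see also \cite{CL26}. Our Lemma~\ref{lem:bipartite} obtains a cost of this form for an arbitrary bipartite graph.

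Using coin weighing to run many searches at once is an idea found in work of Grebinski and Kucherov \cite{GK00} and Bshouty \cite{Bsh09}. Kim \cite{Kim12} and Choi \cite{Cho13} combine it with random partitions. The random halving in Lemma~\ref{lem:leaves} is essentially the tree protocol for resolving collisions on a shared channel \cite{TM78,Cap79}.

Harviainen and Parviainen \cite{HP25} study a stronger oracle that lists the components. Their upper bound in terms of $m$ is obtained by quoting \cite{BMSX25}.

\section{Preliminaries}\label{sec:prelim}

Graphs are simple and undirected, and logarithms are to base $2$. For disjoint $A,B\subseteq V$, let $e(A,B)$ be the number of edges between $A$ and $B$. We regard a query to $S$ as returning
\[
\rho(S)=|S|-\CC(S),
\]
which is the largest number of edges in a forest contained in $G[S]$. In particular, $\rho(S)$ is the number of edges of $G[S]$ whenever $G[S]$ is a forest.

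\begin{fact}\label{fact:rank}
Let $X\subseteq S\subseteq V$.
\begin{enumerate}\itemsep0em
\item[(a)] The value $\rho(S)$ tells whether $G[S]$ has no edge, one edge, or at least two edges.
\item[(b)] We have $\rho(S\setminus X)<\rho(S)$ if and only if some vertex of $X$ has a neighbor in $S$.
\end{enumerate}
\end{fact}

\begin{proof}
Part (a) holds because any set of at most two edges is a forest. For (b), an edge of $G[S]$ with an endpoint in $X$ extends every forest in $G[S\setminus X]$. If there is no such edge, the two graphs have the same edges.
\end{proof}

\subsection{A Useful Subroutine}

The logarithmic saving comes from coin weighing \cite{Lin65,CM66}. We recall the proof, using the recursion of Chang and Weldon \cite{CW79}.

\begin{lemma}[Coin Weighing]\label{lem:coins}
For any $k\ge2$, an unknown vector $z\in\{0,1\}^d$ can be recovered from $O(\frac{d+k}{\log k})$ subset sums $\sum_{i\in I}z_i$, in time polynomial in $d$ and $k$.
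\end{lemma}

\begin{proof}
Define matrices with entries in $\{-1,0,1\}$ by
\[
M_0=(1),\qquad
M_{t+1}=\begin{pmatrix}M_t&M_t&\mathrm{Id}\\ M_t&-M_t&0\end{pmatrix}.
\]
Then $M_t$ has $2^t$ rows and $c_t=(t+2)2^{t-1}$ columns. By induction on $t$, a $0/1$ vector can be decoded from its image under $M_t$. Indeed, $M_{t+1}$ maps $(a,b,c)$ to $(M_ta+M_tb+c,\ M_ta-M_tb)$. The two halves add up to $2M_ta+c$, whose parities give $c$. We then solve for $M_ta$ and $M_tb$ and recurse.

Take $t=\lfloor\frac12\log k\rfloor$, cut $z$ into blocks of length $c_t$ (padding with zeros), and apply $M_t$ to each block. Each row is a difference of two subset sums, so the number of sums is at most
\[
2^{t+1}\Big(\frac{d}{c_t}+1\Big)\le\frac{8d}{\log k}+2\sqrt k=O\Big(\frac{d+k}{\log k}\Big).\qedhere
\]
\end{proof}

\section{Adaptive Algorithm}\label{sec:alg}

\subsection{Technical Overview}

Suppose for this overview that $m\ge n$, so that the goal is $O(m)$ queries.

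\paragraph{Two independent sets.}
Let $A$ and $B$ be independent sets of size at most $s$. If each vertex of $B$ has at most one neighbor in $A$, then $G[A\cup B]$ is a forest and coin weighing applies. To get close to this situation, we cut $A$ into random groups and treat one group at a time. A vertex of $B$ with two neighbors in the same group is put aside, and later we learn its whole star, which is again a forest. Few vertices are put aside compared with the number of edges, and the total cost is $O(e(A,B)+s^{1/3})$.

\paragraph{Final algorithm.}
Greedy coloring partitions $V$ into independent sets with at most $n+m$ queries, since each rejected color can be charged to an edge. The same count shows that few color classes are large. As a result, the overheads $s^{1/3}$ add up to $O(m)$ over all pairs of classes. When $n$ is much larger than $m$ we cannot afford a query per vertex, so in general we first color at random and recolor greedily only the vertices in conflict.

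\subsection{A Key Subroutine}

In this subsection, $A$ and $B$ are given disjoint independent sets, and $s,k$ are given integers with $|A|,|B|\le s$ and $2\le k\le s$. Call a vertex of $B$ a \emph{leaf} of the pair $(A,B)$ if it has exactly one neighbor in $A$, and a \emph{fork} if it has more than one.

\begin{lemma}[Finding Leaves and Forks]\label{lem:leaves}
One can find all forks, all leaves, and the neighbor in $A$ of each leaf with an expected
\[
O\Big(\big(x+k(y+1)\big)\frac{\log s}{\log k}\Big)
\]
queries, where $x$ and $y$ are the (unknown) numbers of leaves and forks.
\end{lemma}

\begin{proof}
Let $\ell=\lceil\log s\rceil$. We first separate the leaves from one another and then identify them all together.

\emph{Separating.} Maintain a partition of $B$, starting with the single part $B$. For each new part $X$, query $A\cup X$. By Fact~\ref{fact:rank}(a), this tells whether $e(A,X)$ is $0$, $1$, or larger. If it is larger and $|X|\ge2$, split $X$ uniformly at random into parts of sizes $\lfloor|X|/2\rfloor$ and $\lceil|X|/2\rceil$. At the end, the parts with $e(A,X)\ge2$ are singletons, and their elements are exactly the forks. The parts with $e(A,X)=1$, say $X_1,\dots,X_x$, contain one leaf each.

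Each vertex takes part in at most $\ell$ splits, so at most $y\ell$ splits involve a fork. In any other split, $X$ contains at least two leaves, and two given leaves are separated with probability $\lfloor|X|/2\rfloor\lceil|X|/2\rceil/\binom{|X|}2\ge\frac12$. So, whatever happened before, such a split increases the number of parts containing a leaf with probability at least $\frac12$. That number never decreases and never exceeds $x$, so there are at most $2x$ such splits in expectation. Separating therefore takes at most $1+4x+2y\ell$ queries in expectation.

\emph{Identifying.} Let $a_ib_i$ be the unique edge with $a_i\in A$ and $b_i\in X_i$. Fix $A'\subseteq A$ and $B'\subseteq B$. For every $I\subseteq\{1,\dots,x\}$,
\[
\rho\Big(A'\cup\bigcup_{i\in I}(X_i\cap B')\Big)=\sum_{i\in I}\mathbf 1(a_i\in A'\text{ and }b_i\in B'),
\]
because every edge of the queried subgraph has an endpoint of degree one, making it a forest. By Lemma~\ref{lem:coins}, we can learn all $x$ indicators with $O(\frac{x+k}{\log k})$ queries. Now label the vertices within each of $A$ and $B$ by distinct $\ell$-bit strings. Taking $B'=B$ and letting $A'$ consist of the vertices of $A$ whose $h$-th bit is $1$ reveals the $h$-th bit of every $a_i$. The bits of the $b_i$ are read in the same way, with $A'=A$. So $O(\ell\cdot\frac{x+k}{\log k})$ queries identify all the edges $a_ib_i$.

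The stated bound covers both phases, since $\log k\le\log s$ and $\log k\le k$.
\end{proof}

\begin{lemma}[Reconstructing Bipartite Graphs]\label{lem:bipartite}
One can find all edges between $A$ and $B$ with an expected
\[
O\Big(\big(e(A,B)+k^3\big)\frac{\log s}{\log k}\Big)
\]
queries.
\end{lemma}

\begin{proof}
Place each vertex of $A$, independently and uniformly, in one of $k^2$ groups $A_1,\dots,A_{k^2}$. Start with $F=\emptyset$ and do the following.
\begin{enumerate}\itemsep0em
\item For $i=1,\dots,k^2$, apply Lemma~\ref{lem:leaves} to $(A_i,B\setminus F)$ and add the forks to $F$.
\item For each $v\in F$, apply Lemma~\ref{lem:leaves} to $(\{v\},A)$. This pair has no forks, and its leaves are the neighbors of $v$ in $A$.
\end{enumerate}
The edges from $v\in B$ to $A$ are all found in step 1 if $v$ never enters $F$, and they are all found in step 2 otherwise.

A vertex $v\in B$ enters $F$ exactly when two of its neighbors share a group. If $v$ has $d$ neighbors in $A$, this has probability at most $\min(1,d^2/k^2)\le d/k$. Hence $\EX|F|\le e(A,B)/k$.

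Fix the groups, which determine $F$ and the input of every call. There are $k^2+|F|$ calls. Together they have $|F|$ forks and at most $2e(A,B)$ leaves, since each edge is found at most once in each step. So the quantities $x+k(y+1)$ of Lemma~\ref{lem:leaves} add up to at most $2e(A,B)+k(k^2+2|F|)$. Averaged over the groups, this is at most $4e(A,B)+k^3$.
\end{proof}

\subsection{Details of the Adaptive Algorithm}

We may assume $m\le n^2$, as otherwise querying every pair of vertices is within the budget. Put $\lambda=\frac{\log n}{\log m}\ge\frac12$, so the budget is $O(\lambda m)$. Define the \emph{weight} of a nonempty set $C\subseteq V$ by
\[
w(C)=\min(|C|,m)^{1/3}\ge1.
\]

\begin{lemma}[Coloring]\label{lem:color}
With an expected $O(\lambda m)$ queries, one can partition $V$ into nonempty independent sets whose total weight is always $O(\sqrt m)$.
\end{lemma}

\begin{proof}
Give each vertex one of $q=\lceil\log m\rceil$ colors, independently and uniformly. Let $H$ be the set of endpoints of monochromatic edges. Then $|H|\le2m$ and $\EX|H|\le2m/q$. By Fact~\ref{fact:rank}(b), with $S$ a color class, two queries test whether a subset of that class meets $H$. So we can find $H$ by binary search: start from the color classes and keep halving every set that meets $H$, down to singletons. This takes $O(q+|H|\log n)$ queries, which is $O(\lambda m)$ in expectation. Removing $H$ from the color classes leaves at most $q$ nonempty independent sets, of total weight at most $qm^{1/3}=O(\sqrt m)$.

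Next partition $H$ greedily. Start with empty sets $C_1,C_2,\dots$, and add each $v\in H$ in turn to the first $C_j$ with $\rho(C_j\cup\{v\})=0$. Let $C_1,\dots,C_p$ be the resulting nonempty sets. A vertex placed in $C_j$ costs $j$ queries and has a neighbor in each of $C_1,\dots,C_{j-1}$. The number of queries is therefore
\[
\sum_{j=1}^p j\,|C_j|\le|H|+|E|\le3m.
\]
This inequality also gives $p\le\sqrt{6m}$ and, by H\"older's inequality,
\[
\sum_{j=1}^p|C_j|^{1/3}
\le\Big(\sum_{j=1}^p j\,|C_j|\Big)^{1/3}\Big(\sum_{j=1}^p j^{-1/2}\Big)^{2/3}
\le(3m)^{1/3}(2\sqrt p)^{2/3}=O(\sqrt m).\qedhere
\]
\end{proof}

The theorem now follows by summing over pairs of parts.

\Upper*

\begin{proof}
Compute the partition of Lemma~\ref{lem:color}. For each pair of distinct parts $A,B$, named so that $|A|\le|B|$, apply Lemma~\ref{lem:bipartite} with
\[
s=|A|+|B|,\qquad k=\lfloor w(B)^{1/3}\rfloor+1.
\]
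These values satisfy $2\le k\le s$. Every edge joins two distinct parts, so we find exactly $E$. Whatever the random choices, each subroutine returns the correct answer in polynomial time.

To count queries, note that $k^9>\min(|B|,m)$. If $|B|\le m$, then $s\le2|B|\le k^{10}$. If $|B|>m$, then $\frac{\log s}{\log k}\le\frac{9\log n}{\log m}$. Either way, $\frac{\log s}{\log k}=O(\lambda)$. Moreover, $k^3\le8w(B)\le8w(A)w(B)$. Given the partition, the expected number of queries over all pairs is thus at most
\[
O(\lambda)\sum_{\{A,B\}}\big(e(A,B)+w(A)w(B)\big)
\le O(\lambda)\Big(m+\Big(\sum_A w(A)\Big)^2\Big)=O(\lambda m).
\]
The partition itself also costs $O(\lambda m)$ queries in expectation.
\end{proof}

\begin{remark}[Unknown $m$]\label{rem:unknown}
The algorithm uses $m$ only to define $q$ and $w$. If no bound is supplied, let $m=\max(2,|E|)$ in the analysis, and compute $r=\max(2,\rho(V))$ with one query. A component with $t$ vertices has between $t-1$ and $(t-1)^2$ edges, so $\sqrt m\le r\le m$. Now use $q=\lceil\log r\rceil$ and $w(C)=\min(|C|,r)^{1/3}$. Neither quantity increases, and the bounds on $\EX|H|$ and $\frac{\log s}{\log k}$ at most double. The expected number of queries is still $O(\lambda m)$.
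\end{remark}

\section{Lower Bound}\label{sec:lower}

The argument below follows \cite{BMSX25}. It counts graphs in the sparse case and hides a non-edge in a clique in the dense case.

\Lower*

\begin{proof}
We may assume that $n$ is large. Suppose the algorithm makes at most $Q$ queries in expectation on every $m$-edge graph, and stop it after $T=\lfloor4Q\rfloor$ queries. By Markov's inequality it still succeeds with probability at least $1/4$. So for any family $\mathcal G$ of $m$-edge graphs, some fixing of the random choices gives a decision tree of depth at most $T$ that is correct on at least a quarter of $\mathcal G$.

If $m\le n$, let $\mathcal G$ consist of all $m$-edge graphs on $V$. Then $|\mathcal G|\ge(\binom n2/m)^m\ge(\frac{n-1}2)^m$. Each answer $\rho(S)$ lies in $\{0,\dots,m\}$, so $(m+1)^T\ge|\mathcal G|/4$. This gives $T=\Omega(\frac{m\log n}{\log m})$.

If $m>n$, let $t$ be the largest integer with $\binom t2\le m+1$. Then $t\le n$ and $\binom t2>m/3$. Take any graph $G^*$ on $V$ with $m+1$ edges that contains a clique on a set $K$ of $t$ vertices. Let $\mathcal G$ consist of the graphs $G^*-uv$ for distinct $u,v\in K$. Deleting $uv$ changes $\CC(S)$ only if $S\cap K=\{u,v\}$, since otherwise $uv$ is absent from $G^*[S]$ or lies in a triangle there. So all but at most $T$ members of $\mathcal G$ follow the same path through the tree as $G^*$, and the tree is correct on at most one of those. Hence $T+1\ge\frac14\binom t2>m/12$, which suffices because $m>\frac{m\log n}{\log m}$.
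\end{proof}

\section{Conclusion and Open Questions}

Optimal reconstruction from $\CC$-queries reduces to the case of two independent sets, and that case reduces to elementary coin weighing. Randomness enters the proof in three places: the initial coloring, the groups in Lemma~\ref{lem:bipartite}, and the halving in Lemma~\ref{lem:leaves}. Each time, its only job is to separate pairs of vertices.

\begin{question}[Derandomization]
Can these three steps be made deterministic while keeping polynomial time and $O(\frac{m\log n}{\log m})$ queries?
\end{question}

The greedy coloring is sequential, so our algorithm does not address the question in \cite{BMSX25} of how many rounds of adaptivity the optimal bound requires.

\end{document}
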